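# Direct and inverse theorems for sigmoidal neural networks with dyadic weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the functions of one variable that can be approximated at a given algebraic rate by one-hidden-layer networks whose weights are powers of two. The activation is any smooth sigmoidal function satisfying a two-scale relation with a smooth, totally positive mask. Examples are the logistic, hyperbolic tangent and Gompertz functions. No bound or separation condition is imposed on the exponents, thresholds or coefficients. We prove a Bernstein inequality of every order, with the optimal dependence on the number of neurons. We deduce that, in $L^p[a,b]$ for $0<p<\infty$ and in $C[a,b]$, $n$ neurons give the rate $n^{-s}$ if and only if free-knot splines of order $r>s$ do. For $p<\infty$ this yields a characterization of Besov spaces. For the logistic and hyperbolic tangent functions, the results extend to binary floating-point weights of any fixed precision. Softplus, SiLU and GELU networks with dyadic weights are also covered, for $r\ge2$.

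**Keywords** Sigmoidal functions · Neural networks approximation · Bernstein inequality · Inverse theorems · Total positivity · Free-knot splines

**Mathematics Subject Classification** 41A17 · 41A25 · 41A27 · 41A30

## 1 Introduction

In this paper we determine which functions on an interval $[a,b]$ can be approximated at a prescribed algebraic rate by the neural networks (NNs)

$$g(x)=c_0+\sum_{k=1}^n c_k\,\sigma(2^{j_k}x-\theta_k),\qquad j_k\in\mathbb Z,\quad c_k,\theta_k\in\mathbb R, \tag{I}$$

for a class of sigmoidal functions $\sigma$ containing the logistic, hyperbolic tangent and Gompertz functions. The weights are powers of two, and nothing else is required of the parameters. In particular, neurons may nearly coincide and may carry arbitrarily large coefficients that cancel.

Our starting point is the work of Costarelli and Spigler [1]. They used the weights $2^j$ when $\sigma'$ is the scaling function of a multiresolution approximation. The logistic, hyperbolic tangent and Gompertz functions lie outside that theory, and were treated by a separate construction of order at most one. These functions do, however, satisfy a continuous two-scale relation,

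$$\sigma(x)=\int_{\mathbb R}\sigma\big(2(x-t)\big)\,\mu(t)\,dt, \tag{II}$$

with a smooth and *totally positive* mask $\mu$. We show that such a relation (Definition 2.1) implies the Bernstein inequality

$$\|g^{(r)}\|_{L^\tau[a,b]}\le C\,n^r\,\|g\|_{L^p[a,b]},\qquad \frac1\tau=r+\frac1p, \tag{III}$$

for all NNs (I), all $r\in\mathbb N^+$ and all $0<p\le\infty$. The constant depends only on $\sigma$, $r$ and $p$, and the factor $n^r$ is optimal.

Let $E_n(f)_p$ be the error of best approximation of $f$ by (I), with $f$ continuous if $p=\infty$. From (III) and a matching direct estimate we obtain that $E_n(f)_p=O(n^{-s})$ if and only if free-knot splines of order $r>s$ approximate $f$ at the same rate. For $p<\infty$, every $s>0$ and $1/q=s+1/p$, it follows that

$$\sum_{n\ge1}\frac1n\big(n^sE_n(f)_p\big)^q<\infty\iff f\in B^s_{q,q}[a,b]. \tag{IV}$$

The same Besov spaces govern $n$-term wavelet approximation [4]. In this sense the link between sigmoidal functions and multiresolution approximation holds for the classical activations too, and at every order.

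Direct estimates for NNs are numerous; see, e.g., [1,6,14]. In Besov spaces, they were proved for dilates and translates of a smooth function by Kyriazis and Petrushev [11], and constructively for Gaussians by Hangelbroek and Ron [8]. Much less is known in the inverse direction, whose importance is stressed by DeVore, Hanin and Petrova [3]. Inverse theorems such as those of [13,15] require separated parameters. Goebbels [7] showed that inverse estimates in terms of the ordinary modulus of smoothness can fail, and failures of isotropic Bernstein inequalities for Gaussian and rational kernels appear in [19].

The closest models for (III) and (IV) are the theorems of Pekarskii [16] on rational functions and of Petrushev [17] on splines. A logistic NN of the form (I) is a rational function of an exponential, but its degree is not bounded in terms of $n$, so [16] does not give (III). Similarly, the algebraic bounds of [12] for rational weights depend on the size of the weights. To our knowledge, no inverse theorem matching the direct estimates, and depending only on the number of neurons, was available for these three activations.

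The proof of (III) has two parts. The first is a linear bound on sign changes. It adapts to (II) the induction over scales used by Kalai, Moitra and Valiant [9] for Gaussian mixtures. The second, which is the main step, limits the number of scales over which a NN can spread its norm. We add to $g^{(r)}$ test functions that *produce four* sign changes each, whereas the first part *allows only three* for each of them.

In Sect. 5 we relax the condition on the weights. For the logistic and hyperbolic tangent functions, the results hold for all weights $m2^j$ with integers $|m|\le M$, the factor in (III) becoming $(Mn)^r$. We also treat softplus, SiLU and GELU networks with dyadic weights, for $r\geq 2$. We make no claim for arbitrary real weights.

## 2 Sigmoidal functions with a totally positive two-scale relation

All functions are real-valued unless stated otherwise, and $\|\cdot\|_p$ is the (quasi-)norm of $L^p[a,b]$. We write $\widehat F(v):=\int_{\mathbb R}F(t)e^{-ivt}dt$.

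The number of sign changes $Z(F)$ of $F:\mathbb R\to\mathbb R$ is the supremum of the integers $N\ge0$ for which there are $x_0<\dots<x_N$ with $F(x_{i-1})F(x_i)<0$ for all $i$. We use three elementary facts.

- (Z1) If $F_i\to F$ pointwise, then $Z(F)\le\liminf Z(F_i)$.
- (Z2) If $F$ is redefined on an interval, where the new function has at most $q$ sign changes, then $Z(F)$ increases by at most $q+2$.
- (Z3) If $Z(F)\le N$, then at most $N$ points cut $\mathbb R$ into open intervals on each of which $F\ge0$ or $F\le0$.

A probability density $\mu$ is *totally positive* if $\det[\mu(x_i-y_k)]_{i,k=1}^m\ge0$ for all $m$, all $x_1<\dots<x_m$ and all $y_1<\dots<y_m$. Such densities are log-concave and are closed under convolution. They also satisfy

$$Z(\mu*U)\le Z(U) \tag{1}$$

for every bounded, piecewise continuous $U$; see Schoenberg [18] and Karlin [10].

**Definition 2.1** A sigmoidal function $\sigma$ belongs to the class $\mathcal P$ if:

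- ($\sigma1$) $\sigma(x)=\int_{-\infty}^x\phi(t)\,dt$, where $\phi$ is a probability density in the Schwartz class;
- ($\sigma2$) relation (II) holds, where $\mu$ is a strictly positive, totally positive density in the Schwartz class.

For continuous refinement equations in general, see [2]. The class $\mathcal P$ is invariant under increasing affine changes of variable, and under the reflection $\sigma(x)\mapsto1-\sigma(-x)$.

Fix $\sigma\in\mathcal P$, and set $\phi_j(x):=2^j\phi(2^jx)$ and $\mu_j(x):=2^j\mu(2^jx)$. Differentiating (II) gives $\phi_j=\mu_j*\phi_{j+1}$. Thus $\phi_j=K_J*\phi_{J+1}$, where $K_J:=\mu_j*\dots*\mu_J$. The sup norm of each derivative of $K_J$ is at most that of the corresponding derivative of $\mu_j$, and $\int|t|\phi_{J+1}(t)\,dt\to0$. Hence, for every $q\ge0$,

$$(\mu_j*\dots*\mu_J)^{(q)}\to\phi_j^{(q)}\quad\text{uniformly as }J\to+\infty. \tag{2}$$

By log-concavity and integrability, the limit

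$$\omega:=\lim_{t\to+\infty}\big(-\mu'(t)/\mu(t)\big)\in(0,+\infty]$$

exists. If $0<w<\omega2^j$, the convolution of $\mu_j$ with $e^{-wx}$ converges and is a positive multiple of $e^{-wx}$.

**Lemma 2.2** *Let $U$ be continuous, with $\mu_j*|U|$ finite everywhere, and let*

$$V:=\mu_j*U+\sum_{k=1}^n c_k\,\mu_j^{(q_k)}(\cdot-t_k).$$

*Then $Z(V)\le Z(U)+\sum_k(q_k+2)$. If $\omega<\infty$, the same bound increased by one holds for $V(x)+d\,e^{-\omega2^jx}$, for every $d\in\mathbb R$.*

*Proof* By (Z1) we may assume that the $t_k$ are distinct. Let $\eta(x):=c(1-x^2)_+^\nu$, with an integer $\nu>\max q_k$ and $\int\eta=1$. For $q<\nu$, the restriction of $\eta^{(q)}$ to $[-1,1]$ is $(1-x^2)^{\nu-q}$ times a polynomial of degree $q$. Hence $Z(\eta^{(q)})\le q$.

For small $\delta>0$, define $U_\delta$ to be $c_k\delta^{-q_k-1}\eta^{(q_k)}((x-t_k)/\delta)$ on $[t_k-\delta,t_k+\delta]$, to be $U$ on the rest of $[-1/\delta,1/\delta]$, and to be zero elsewhere. By (Z2),

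$$Z(U_\delta)\le Z(U)+\sum_k(q_k+2).$$

Since $\mu_j*U_\delta\to V$ pointwise as $\delta\to0$, the first claim follows from (1) and (Z1).

For $T>1/\delta$, adding a multiple of $\mathbf 1_{[-T-1,-T]}$ to $U_\delta$ creates at most one further sign change. If $\omega<\infty$, then

$$\frac{(\mu_j*\mathbf 1_{[-T-1,-T]})(x)}{\mu_j(T)}\longrightarrow e^{-\omega2^jx}\int_0^1e^{-\omega2^jt}dt\qquad(T\to+\infty).$$

The second claim follows by letting $T\to+\infty$ and then $\delta\to0$. □

Iterating the lemma over the scales gives a rule of signs.

**Theorem 2.3** *Let $\sigma\in\mathcal P$. There are $\kappa_+,\kappa_->0$, depending only on $\sigma$, with the following property. Let*

$$F(x)=\sum_{k=1}^nc_k\,\phi^{(q_k)}(2^{j_k}x-\theta_k),$$

*and let $H$ be a linear combination either of $m\ge0$ functions $e^{-\kappa_+2^jx}$, or of $m$ functions $e^{\kappa_-2^jx}$, with $j\in\mathbb Z$. Then*

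$$Z(F+H)\le m+\sum_{k=1}^n(q_k+2).$$

*Proof* By reflection it suffices to consider the first kind of exponentials. Put $\kappa_+:=\omega$ if $\omega<\infty$, and $\kappa_+:=1$ otherwise. Write $F=\sum_k\tilde c_k\phi_{j_k}^{(q_k)}(\cdot-t_k)$, and let $[j_0,J]$ contain all the exponents occurring in $F$ and $H$. Define

$$U_{j+1}:=\mu_j*U_j+\sum_{k:\,j_k=j}\tilde c_k\,\mu_j^{(q_k)}(\cdot-t_k)+d_je^{-\kappa_+2^jx},\qquad j_0\le j\le J. \tag{3}$$

If $\omega<\infty$, take $U_{j_0}=0$, and take $d_j=0$ unless $j$ occurs in $H$. If $\omega=\infty$, take all $d_j=0$, and let $U_{j_0}$ be a combination of the exponentials occurring in $H$. In that case $Z(U_{j_0})\le m$, by Descartes' rule for exponential sums.

In both cases every exponential in $U_j$ has rate less than $\omega2^j$, so convolution with $\mu_j$ multiplies it by a finite positive number. We can therefore choose the free coefficients so that

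$$U_{J+1}=\sum_k\tilde c_k\,(\mu_{j_k}*\dots*\mu_J)^{(q_k)}(\cdot-t_k)+H.$$

Lemma 2.2 gives $Z(U_{J+1})\le m+\sum_k(q_k+2)$. Now let $J\to+\infty$, and use (2) and (Z1). □

We close the section with examples. The *logistic* function $\sigma_\ell(x):=(1+e^{-x})^{-1}$ has $\widehat{\phi_\ell}(v)=\pi v/\sinh(\pi v)$, where $\phi_\ell:=\sigma_\ell'$. Hence $\widehat{\phi_\ell}(v)/\widehat{\phi_\ell}(v/2)=1/\cosh(\pi v/2)$, and (II) holds with

$$\mu(t)=\frac1{\pi\cosh t},\qquad \mu(x-y)=\frac2\pi\,\frac{e^xe^y}{e^{2x}+e^{2y}}. \tag{4}$$

This mask is totally positive by Cauchy's determinant formula. The *hyperbolic tangent* sigmoidal function equals $\sigma_\ell(2x)$, so it generates the same NNs.

For the *Gompertz* function $\exp(-e^{-x})$, put $y=e^{-x}$ and $u=e^{-2t}/4$ in the classical identity

$$e^{-y}=\int_0^\infty(\pi u)^{-1/2}e^{-u}e^{-y^2/(4u)}\,du.$$

This gives (II) with $\mu(t)=\pi^{-1/2}e^{-t}\exp(-e^{-2t}/4)$. Up to positive factors depending on one variable only, $\mu(x-y)$ is $e^{XY}$, where $X=-e^{-2x}/4$ and $Y=e^{2y}$ are increasing. The kernel $e^{XY}$ is totally positive. By affine invariance, all the functions $\exp(-\alpha_1e^{-\alpha_2x})$ with $\alpha_1,\alpha_2>0$ belong to $\mathcal P$.

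Finally, the normal distribution function belongs to $\mathcal P$, with a Gaussian mask.

## 3 A Bernstein inequality for neural networks

Let $\Sigma_n$ be the set of the NNs (I). Throughout this section $\sigma\in\mathcal P$, $r\in\mathbb N^+$ and $0<p\le\infty$ are fixed, and

$$\beta:=r+1/p,\qquad\tau:=1/\beta.$$

We first isolate the properties of NNs that the proof uses.

**Definition 3.1** A function $G\in C^1(\mathbb R)$ has *index at most* $N\in\mathbb N^+$ if:

- (G1) $Z(G)\le N$ and $Z(G')\le N$;
- (G2) $Z(G+h)\le N+3m$ whenever $h$ is a combination of $m$ functions $\phi'(2^jx-\theta)$;
- (G3) $Z(G+H)\le N+m$ whenever $H$ is a combination of $m$ exponentials as in Theorem 2.3.

By Theorem 2.3, if $g\in\Sigma_n$ then $g^{(r)}$ has index at most $(r+2)n$.

Let $G$ have index at most $N$. By (G1) and (Z3), there is a set $X\subset[a,b]$, containing $a$ and $b$, with $\#X\le2N+2$, such that $|G|$ is monotone between consecutive points of $X$. We divide each gap $(y,y')$ between consecutive points into *right cells* $[y+\rho,y+2\rho]$, with *base* $y$, and *left cells* $[y'-2\rho,y'-\rho]$. Here $\rho=2^{-k}(y'-y)$ and $k\ge2$. The cells have disjoint interiors, and every point $x$ of a cell $I$ satisfies $|I|\le\operatorname{dist}(x,X)\le2|I|$. Set

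$$u(I):=|I|^\beta\max_I|G|,\qquad\mathcal N(\lambda):=\#\{I:\ u(I)>\lambda\}.$$

The next lemma is the heart of the paper. The essential point is that $C_0$ does not depend on $A$.

**Lemma 3.2** *There is $C_0=C_0(\sigma)\ge1$ such that, for every $A>1$, there is $C_1=C_1(\sigma,\beta,A)$ with*

$$\mathcal N(\lambda)\le C_0\,\mathcal N(A\lambda)+C_1N\qquad\text{for all }\lambda>0.$$

*Proof* By reflection, it suffices to bound the number of right cells with $u(I)>\lambda$.

*Step 1: the constants.* Choose $\theta_0$ such that $\phi'(\theta_0)<0$ and $\phi'$ is positive somewhere to the left of $\theta_0$. Let $\psi:=-c\,\phi'(\cdot+\theta_0)$, with $c>0$ chosen so that $\sup|\psi|=1/2$. There are $0<z<z'$ with

$$\psi(-z')<0,\qquad\psi(-z)>0,\qquad\psi(z)>0.$$

Put

$$\varepsilon:=\tfrac13\min\big\{|\psi(-z')|,\ \psi(-z),\ \psi(z),\ \tfrac12e^{-\kappa_+(z+1)}\big\}\le\tfrac16.$$

Fix a power of two $D$ with $zD\ge4$ and $A(zD/4)^{-\beta}\le\varepsilon$. Below, $B$ and $L$ are integers, taken sufficiently large in terms of $\sigma$, $\beta$ and $D$.

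*Step 2: irregular cells.* Call a right cell with base $y$ and length $\rho$ *regular* if no $x\in X$ satisfies $\rho/B\le|x-y|\le B\rho$. We show that at most $C(B)N$ right cells are irregular.

Choose sets $X_k\subset X$, $k\in\mathbb Z$, with $X_{k+1}\subset X_k$ and $X_k=\{a\}$ for large $k$, such that $X_k$ is maximal among the subsets of $X$ with mutual distances at least $2^k$. For $x\in X\setminus\{a\}$, let $k(x)$ be the largest $k$ with $x\in X_k$.

For an irregular cell there is $y''\in X$ with $d:=|y-y''|\in[\rho/B,B\rho]$. Choose $k$ with $d/8<2^k\le d/4$. By maximality, there are points of $X_k$ within $d/4$ of $y$ and of $y''$. They are distinct, and their distance is less than $2d<2^{k+4}$. So one of them, say $x$, is not in $X_{k+4}$, and

$$\rho/(8B)\le2^{k(x)}\le2B\rho,\qquad|x-y|\le2B\rho.$$

Since cells have disjoint interiors, a given $x$ satisfies these inequalities for at most $C(B)$ cells. This proves the assertion.

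*Step 3: points where $G$ is small.* Let $I$ be a regular right cell, with base $y$ and length $\rho$. Its *generation* is $l:=\lfloor\log_2\rho\rfloor$. Put $R:=D2^{l+1}$, so that $R$ is a power of two and $D\rho<R\le2D\rho$.

By regularity, either $y-a>B\rho$, and we call $I$ an *inner* cell, or $y-a<\rho/B$, and we call $I$ a *boundary* cell. The next point of $X$ to the right of $y$ is at distance at least $4\rho$, and hence more than $B\rho$. The *test points* of an inner cell are

$$y-z'R,\qquad y-zR,\qquad y+zR.$$

A boundary cell has the single test point $y+zR$.

For large $B$, each test point lies in $[a,b]$, at a distance from $X$ between $zR/2$ and $z'R$. It therefore lies in a cell $I'$ with

$$zR/4\le|I'|\le z'R. \tag{5}$$

Suppose that a second regular right cell, with base $\tilde y$ and length $\tilde\rho$, has a test point in the same cell $I'$. By (5), $C^{-1}\le\tilde\rho/\rho\le C$ and $|y-\tilde y|\le CD\rho$, where $C$ depends only on $z$ and $z'$. If $B>CD$, regularity forces $|y-\tilde y|<\rho/B$. So all such cells have length comparable to $\rho$ and lie within a bounded multiple of $\rho$ from $y$. Their number is bounded in terms of $\sigma$ alone.

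Discard the regular right cells having a test point in a cell $I'$ with $u(I')>A\lambda$. We have just seen that there are at most $C(\sigma)\mathcal N(A\lambda)$ of them. For every remaining regular right cell with $u(I)>\lambda$, (5) and the choice of $D$ give

$$|G|\le\varepsilon\lambda\rho^{-\beta}\ \text{ at its test points},\qquad|G(x_I)|>\lambda\rho^{-\beta}\ \text{ for some }x_I\in I. \tag{6}$$

*Step 4: separation.* Sort these remaining cells into $4L$ families, according to their type (inner or boundary), the sign of $G(x_I)$, and their generation modulo $L$. It suffices to show that each family has at most $N+1$ members.

Let $I_1,\dots,I_m$ be distinct cells of one family, with data $y_i,\rho_i,l_i,R_i$ and $x_i:=x_{I_i}$. Replacing $G$ by $-G$ if necessary, we assume $G(x_i)>0$. Define

$$h_i(x):=\lambda\rho_i^{-\beta}\,\psi\Big(\frac{x-y_i}{R_i}\Big)\quad\text{(inner cells)},\qquad h_i(x):=\frac{\lambda\rho_i^{-\beta}}2\,e^{-\kappa_+(x-a)/R_i}\quad\text{(boundary cells)}.$$

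The *center* of $h_i$ is $y_i$ in the first case and $a$ in the second, so it always belongs to $X$. Let

$$\Omega_i:=\{x\in[a,b]:\ \rho_i\le|x-y_i|\le z'R_i\}.$$

For large $B$, regularity gives $\operatorname{dist}(\Omega_i,X)\ge\rho_i/2$. We claim that the sets $\Omega_i$ are pairwise disjoint and that

$$\sum_{k\ne i}|h_k(x)|\le\varepsilon\lambda\rho_i^{-\beta},\qquad x\in\Omega_i. \tag{7}$$

Two right cells of the same generation $l$ have different bases. By Step 3, these bases are more than $B2^l$ apart. In particular, a generation contains at most one boundary cell. Take $B\ge2D$, so that centers of the same generation are more than $R=D2^{l+1}$ apart. Then, for $x\in[a,b]$ and $T\ge0$, the rapid decay of $\psi$ and of the exponential gives

$$\sum|h_k(x)|\le C\lambda\,2^{-l\beta}(1+T)^{-\beta-1}. \tag{8}$$

Here the sum is over the cells of generation $l$ whose centers are at distance at least $TR$ from $x$, and $C=C(\sigma,\beta)$.

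Let $x\in\Omega_i$, and let $\nu\ge1$ be an integer. We apply (8) in three ways.

- For the generation $l_i+\nu L$, take $T=0$. The contribution is at most $C2^{-\nu L\beta}\lambda\rho_i^{-\beta}$.
- For the other cells of generation $l_i$, the centers are at distance at least $B\rho_i/2$ from $x$. Take $T=B/(4D)$. The contribution is at most $C(D/B)^{\beta+1}\lambda\rho_i^{-\beta}$.
- For the generation $l_i-\nu L$, the centers are at distance at least $\rho_i/2$ from $x$. Take $T=2^{\nu L}/(4D)$. The contribution is at most $CD^{\beta+1}2^{-\nu L}\lambda\rho_i^{-\beta}$.

Summing gives (7) for large $B$ and $L$. In the last two cases the same distance bounds hold for the bases $y_k$, and $T>z'$ for large $B$ and $L$. Thus $x\notin\Omega_k$ whenever $k\neq i$ and $l_k\le l_i$, which proves disjointness.

*Step 5: counting sign changes.* Let $F:=\sum_ih_i-G$. By (6) and (7),

$$F(x_i)\le\lambda\rho_i^{-\beta}\big(\tfrac12+\varepsilon-1\big)<0.$$

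At each test point of $I_i$ we have $|h_i|\ge3\varepsilon\lambda\rho_i^{-\beta}$ and $|F-h_i|\le2\varepsilon\lambda\rho_i^{-\beta}$. Hence $F$ has the sign of $h_i$ there. Note also that $x_i\le y_i+2\rho_i<y_i+zR_i$.

For a family of inner cells, consider the $2m$ pairwise disjoint intervals

$$[y_i-z'R_i,\ y_i-zR_i]\subset\Omega_i,\qquad[x_i,\ y_i+zR_i]\subset\Omega_i.$$

The function $F$ is negative at the left end and positive at the right end of each of them. So $Z(F)\ge4m-1$, whereas $Z(F)\le N+3m$ by (G2).

For a family of boundary cells, the $m$ intervals of the second kind give $Z(F)\ge2m-1$, whereas $Z(F)\le N+m$ by (G3). In both cases $m\le N+1$. □

**Theorem 3.3** *Let $\sigma\in\mathcal P$, $r\in\mathbb N^+$, $0<p\le\infty$ and $1/\tau=r+1/p$. If $g\in C^{r+1}(\mathbb R)$ and $g^{(r)}$ has index at most $N$, then*

$$\|g^{(r)}\|_\tau\le CN^r\|g\|_p.$$

*In particular, (III) holds for every $g\in\Sigma_n$, $n\ge1$. The constants depend only on $\sigma$, $r$ and $p$, and not on $[a,b]$.*

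*Proof* Apply the construction above to $G:=g^{(r)}$. Since $\beta\tau=1$,

$$\|G\|_\tau^\tau\le\sum_Iu(I)^\tau. \tag{9}$$

By the monotonicity of $|G|$, every cell $I$ is adjacent to an interval $I^*$ of length $|I|/2$, contained in a neighboring cell, on which $|G|\ge\max_I|G|$. Let $\delta:=|I^*|/(r+1)$. For $x$ in the first subinterval of $I^*$ of length $\delta$, the mean value theorem for finite differences gives

$$\delta^r\max_I|G|\le|\Delta_\delta^rg(x)|\le2^r\max_{0\le i\le r}|g(x+i\delta)|.$$

Taking the $L^p$ norm in $x$, we get $u(I)\le C\|g\|_{L^p(I^*)}$. Each cell contains at most two of the intervals $I^*$. Therefore

$$\|u\|_{\ell^p}\le C\|g\|_p. \tag{10}$$

Set $\Lambda:=N^{-1/p}\|u\|_{\ell^p}$. We may assume $\Lambda>0$. Then $\mathcal N(\Lambda)\le N$, and Hölder's inequality gives

$$\sum_{u(I)>\Lambda}u(I)^\tau\le N^{1-\tau/p}\|u\|_{\ell^p}^\tau=N\Lambda^\tau.$$

Choose $A$ with $A^\tau=4C_0$. By Lemma 3.2 and induction, $\mathcal N(A^{-k}\Lambda)\le(1+C_1)(2C_0)^kN$ for $k\ge0$. Hence

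$$\sum_{u(I)\le\Lambda}u(I)^\tau\le\sum_{k\ge0}(A^{-k}\Lambda)^\tau\,\mathcal N(A^{-k-1}\Lambda)\le CN\Lambda^\tau.$$

By (9) and (10), $\|G\|_\tau\le CN^{1/\tau}\Lambda=CN^r\|u\|_{\ell^p}\le CN^r\|g\|_p$. □

**Remark 3.4** The factor $n^r$ is optimal. Let $\Theta:=\sigma(\cdot+1)-\sigma$, and let $g(x):=\sum_{k=1}^n\Theta(2^j(x-t_k))\in\Sigma_{2n}$, with distinct $t_k\in(a,b)$. As $j\to+\infty$,

$$\|g^{(r)}\|_\tau/\|g\|_p\to n^r\,\|\Theta^{(r)}\|_{L^\tau(\mathbb R)}/\|\Theta\|_{L^p(\mathbb R)}.$$

**Remark 3.5** Analyticity and monotonicity of $\sigma$ are not enough. Take the Fejér density $\phi(x)=(1-\cos x)/(\pi x^2)$, one of the examples in [1]. As $\theta\to+\infty$ through even, respectively odd, multiples of $\pi$,

$$\pi\theta^2\big(\sigma(y+\theta)-\sigma(\theta)\big)\to y\mp\sin y,$$

locally uniformly together with all derivatives. So $\sin(2^jx)$ is such a limit of elements of $\Sigma_2$, for every $j$, and (III) fails already for $n=2$.

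## 4 Sigmoidal functions and free-knot spline approximation

Let $\mathcal S_n^r$ be the set of piecewise polynomials on $[a,b]$ of degree less than $r$, with at most $n$ pieces and arbitrary breakpoints. Define

$$E_n(f)_p:=\inf_{g\in\Sigma_n}\|f-g\|_p,\qquad e_n^r(f)_p:=\inf_{S\in\mathcal S^r_n}\|f-S\|_p.$$

We show that each of the two families approximates the other efficiently. This follows the scheme used to compare rational functions with splines; see [17].

**Lemma 4.1** *Under the assumptions of Theorem 3.3, $e_m^r(g)_p\le C(N/m)^r\|g\|_p$ for all $m\ge1$.*

*Proof* We begin with a classical local estimate (cf. [5, Ch. 12]). Suppose that $|G|=|g^{(r)}|$ is nonincreasing on $[0,t_0]$. Let $P$ be the Taylor polynomial of $g$ of degree $r-1$ at $t_0$, and let $t_k:=2^{-k}t_0$. Then

$$|g(x)-P(x)|\le\int_x^{t_0}t^{r-1}|G(t)|\,dt\le\sum_{k\ge1}(2t_k)^r|G(t_k)|\,\mathbf 1_{[0,2t_k]}(x).$$

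Since $\tau\le\min\{1,p\}$, the functional $\|\cdot\|_p^\tau$ is subadditive. Hence

$$\|g-P\|_{L^p[0,t_0]}^\tau\le C\sum_{k\ge1}t_k|G(t_k)|^\tau\le C\int_0^{t_0}|G|^\tau.$$

By translation and reflection, this applies on any interval where $|G|$ is monotone.

The lemma is trivial for $m<4N$. Otherwise, divide $[a,b]$ into $m-2N\ge m/2$ intervals carrying equal parts of $\int_a^b|G|^\tau$, and cut also at the points of $X$. There are at most $m$ pieces, and the local estimate gives

$$e_m^r(g)_p\le Cm^{1/p-1/\tau}\|G\|_\tau=Cm^{-r}\|G\|_\tau.$$

Theorem 3.3 completes the proof. □

The next two lemmas do not use total positivity. For $p<\infty$ they are variants of the direct estimates in [8,11]. We give proofs because our weights must be dyadic.

**Lemma 4.2** *Let $\Theta$ be a Schwartz function with integral one, and let $0<p<\infty$, $s>0$ and $m\ge n\geq1$. For every $S\in\mathcal S_n^r$ there is a combination $h$ of at most $m$ functions $\Theta(2^jx-\theta)$ such that*

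$$\|S-h\|_p\le C(n/m)^s\|S\|_p,\qquad C=C(\Theta,p,r,s).$$

*Proof* Fix an integer $d>\max\{3s+1,1/p\}$, and let $K\in\mathbb N^+$. For an interval $I$, put $W_I(x):=(1+\operatorname{dist}(x,I)/|I|)^{-d}$.

First let $\chi\in C^\infty(\mathbb R)$ be supported in $I$, with $|\chi^{(i)}|\le C|I|^{-i}$ for $0\le i\le2d$. We construct a combination $h_\chi$ of $K^2$ admissible functions with

$$|\chi-h_\chi|\le CK^{-d}W_I. \tag{11}$$

Choose $j$ with $w:=2^j|I|\in[K,2K)$, and rescale so that $I=[0,1]$. The weight then becomes $w$. Put $\Theta_w:=w\Theta(w\,\cdot)$.

On polynomials of degree less than $d$, convolution with $\Theta$ acts as a polynomial in $\partial=d/dx$ with constant term one. Let $Q(\partial)$ be its inverse there, with $\deg Q<d$, and set $\tilde\chi:=Q(\partial/w)\chi$. The kernel $Q(\partial)\Theta$ reproduces polynomials of degree less than $d$. So Taylor's formula gives $|\chi-\Theta_w*\tilde\chi|\le CK^{-d}$. Define the Riemann sum

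$$h_\chi(x):=K^{-2}\sum_{i=1}^{K^2}\tilde\chi(iK^{-2})\,\Theta_w(x-iK^{-2}).$$

The integrand $t\mapsto\tilde\chi(t)\Theta_w(x-t)$ is smooth and supported in $[0,1]$, and its $d$-th derivative has $L^1$ norm at most $CK^d$. By the Euler–Maclaurin formula, $|h_\chi-\Theta_w*\tilde\chi|\le CK^{-2d}K^d$. This proves (11) for $\operatorname{dist}(x,I)\le1$. For the other $x$, we have $\chi(x)=0$ and $|h_\chi(x)|\le Cw(w\operatorname{dist}(x,I))^{-d-1}$, which also gives (11).

Now let $J$ be a piece of $S$, and put $H_J:=\sup_J|S|\le C|J|^{-1/p}\|S\|_{L^p(J)}$. Take a standard nonnegative smooth partition of unity $(\chi_k)_{k\in\mathbb Z}$ on the interior of $J$. Thus $\chi_k$ is supported in an interval $I_k\subset J$ of length comparable to $2^{-|k|}|J|$, within $C2^{-|k|}|J|$ of an endpoint, and $|\chi_k^{(i)}|\le C_i|I_k|^{-i}$.

By Markov's inequality, (11) applies to each $S\chi_k/H_J$ (pieces with $H_J=0$ are ignored). We use it for $|k|\le K$ and drop the other terms. This requires at most $3K^3n$ functions in all, and the resulting $h$ satisfies

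$$\|S-h\|_p\le C2^{-K/p}\|S\|_p+CK^{1-d}\Big\|\sum_JH_JW_J\Big\|_p.$$

The last norm is at most $C(\sum_JH_J^p|J|)^{1/p}\le C\|S\|_p$. For $p\le1$ this follows from the $p$-triangle inequality. For $p>1$ it follows by duality from $\int W_J|v|\le C\int_J\mathcal Mv$, where $\mathcal M$ is the Hardy–Littlewood maximal operator.

Finally, take $K:=\lfloor(m/3n)^{1/3}\rfloor$ if $m\ge3n$, and $h:=0$ otherwise. □

**Lemma 4.3** *Let $\sigma$ be any sigmoidal function whose derivative is in the Schwartz class. Let $0<p\le\infty$, $s>0$ and $S\in\mathcal S_n^r$, with $S$ continuous if $p=\infty$. Then*

$$E_m(S)_p\le C(n/m)^s\|S\|_p,\qquad m\ge n.$$

*Proof* It suffices to prove the bound for $E_{2m}(S)_p$. For $p<\infty$, apply Lemma 4.2 with $\Theta=\sigma(\cdot+1)-\sigma$, the function used in [1, Sect. 5].

For $p=\infty$ we first approximate the derivative in $L^1$, as in [1, Sect. 2]. Markov's inequality gives $\|S'\|_1\le Cn\|S\|_\infty$. Apply Lemma 4.2 to $S'$, with $p=1$ and $\Theta=\sigma'$, and integrate. We obtain $g\in\Sigma_m$ such that $v:=S-g$ has total variation

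$$V\le Cn(n/m)^s\|S\|_\infty.$$

Next we correct the error with steep neurons (cf. [6]). Choose $a=t_0<\dots<t_m=b$ so that $v$ has variation at most $V/m$ on each subinterval. As $j\to+\infty$, the NN

$$v(a)+\sum_{i=1}^m\big(v(t_i)-v(t_{i-1})\big)\,\sigma\big(2^j(x-t_i)\big)$$

differs from $v$ by at most $(2+\sup|\sigma|)V/m+o(1)$, uniformly on $[a,b]$. Hence $E_{2m}(S)_\infty\le CV/m$, which is the desired bound. □

These lemmas combine into the main result.

**Theorem 4.4** *Let $\sigma\in\mathcal P$, $0<p\le\infty$, $r\in\mathbb N^+$ and $0<s<r$. Let $f\in L^p[a,b]$, with $f$ continuous if $p=\infty$.*

*(i) For every $n\ge1$,*

$$n^se_n^r(f)_p\le C\Big(\|f\|_p+\max_{1\le k\le n}k^sE_k(f)_p\Big),\qquad n^sE_n(f)_p\le C\Big(\|f\|_p+\max_{1\le k\le n}k^se_k^r(f)_p\Big),$$

*where $C=C(\sigma,p,r,s)$. In particular, $E_n(f)_p=O(n^{-s})$ if and only if $e_n^r(f)_p=O(n^{-s})$.*

*(ii) For $0<q<\infty$, the series $\sum_nn^{-1}(n^sE_n(f)_p)^q$ and $\sum_nn^{-1}(n^se_n^r(f)_p)^q$ converge or diverge together.*

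*Proof* (i) Let $(\mathcal A_n)$ be one of the two families and $(\mathcal B_n)$ the other. Both are closed under multiplication by scalars. They satisfy $\mathcal A_n+\mathcal A_m\subset\mathcal A_{n+m}$, and likewise for $\mathcal B$.

If $p=\infty$ and $\mathcal A$ is the spline family, we replace $\mathcal A_n$ by the continuous elements of $\mathcal S_n^{\max\{r,2\}}$. This at most doubles the distance from $f$: on each piece, add the linear function that makes the spline interpolate $f$ at both ends. By Lemmas 4.1 and 4.3, in all cases

$$\operatorname{dist}(g,\mathcal B_m)\le C(k/m)^r\|g\|_p,\qquad g\in\mathcal A_k,\quad m\ge k. \tag{12}$$

Let $\Gamma:=\|f\|_p+\max_{k\le n}k^s\operatorname{dist}(f,\mathcal A_k)$, and let $1\le2^l\le n$. For $0\le i\le l$, choose $g_i\in\mathcal A_{2^i}$ with $\|f-g_i\|_p\le2\Gamma2^{-is}$, and set $g_{-1}:=0$. Then $g_i-g_{i-1}\in\mathcal A_{2^{i+1}}$ has norm at most $C\Gamma2^{-is}$.

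Fix $\gamma\in(s/r,1)$ and put $m_i:=\lceil2^{i+1+\gamma(l-i)}\rceil$. Then $\sum_im_i\le C_22^l$, with $C_2=C_2(\gamma)\ge1$. By (12),

$$\operatorname{dist}(g_i-g_{i-1},\mathcal B_{m_i})\le C\Gamma\,2^{-ls}\,2^{-(\gamma r-s)(l-i)}.$$

Summing with the exponent $\min\{1,p\}$ gives $\operatorname{dist}(f,\mathcal B_n)\le C\Gamma2^{-ls}$ whenever $C_22^l\le n$. Take the largest such $l$. If $n<C_2$, the claim is trivial.

(ii) Apply (i) with some $t\in(s,r)$ in place of $s$. By the monotonicity of the errors,

$$\big(2^{ls}\operatorname{dist}(f,\mathcal B_{2^l})\big)^q\le C2^{-l(t-s)q}\|f\|_p^q+C\sum_{i=0}^l2^{-(l-i)(t-s)q}\big(2^{is}\operatorname{dist}(f,\mathcal A_{2^i})\big)^q.$$

Sum over $l\ge0$. By monotonicity again, the series in the statement converge exactly when their dyadic versions do. □

Let $B^s_{q,q}[a,b]$ be the Besov space defined by moduli of smoothness. Petrushev's theorem [17] (see also [5, Ch. 12]) states the following. If $0<p<\infty$, $0<s<r$ and $1/q=s+1/p$, then $f\in L^p[a,b]$ belongs to $B^s_{q,q}[a,b]$ if and only if $\sum_nn^{-1}(n^se_n^r(f)_p)^q<\infty$. Since $r$ is at our disposal, Theorem 4.4 (ii) gives:

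**Corollary 4.5** *Let $\sigma\in\mathcal P$, $0<p<\infty$, $s>0$ and $1/q=s+1/p$. Then (IV) holds for every $f\in L^p[a,b]$.*

**Remark 4.6** In the uniform norm, the case $r=1$ of Theorem 4.4 is very explicit. For $0<s<1$, a continuous $f$ has $E_n(f)_\infty=O(n^{-s})$ if and only if, for each $n$, $[a,b]$ can be divided into $n$ intervals on which the oscillation of $f$ is $O(n^{-s})$.

## 5 An extension of the theory to other weights and activations

We first take $\sigma=\sigma_\ell$, so that $\phi=\phi_\ell$ and $\mu$ is given by (4). For $M\in\mathbb N^+$, let

$$\mathbb F_M:=\{m2^j:\ m,j\in\mathbb Z,\ |m|\le M\}.$$

This is a binary floating-point system with fixed precision and unbounded exponent. We shall express neurons with weights in $\mathbb F_M$ through dyadic neurons with complex thresholds. The following supplement to (1) controls the resulting terms.

**Lemma 5.1** *Let $U$ be bounded, piecewise continuous and compactly supported. Let $P,Q$ be real polynomials with $\deg P<\deg Q=d$, where $Q$ has no zeros in $[0,+\infty)$. Then*

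$$V(x):=(\mu*U)(x)+e^x\frac{P(e^{2x})}{Q(e^{2x})}$$

*satisfies $Z(V)\le Z(U)+2d$.*

*Proof* By (4), $V(x)=e^xH(e^{2x})$, where

$$H(T):=\frac2\pi\int_{\mathbb R}\frac{e^tU(t)}{T+e^{2t}}\,dt+\frac{P(T)}{Q(T)}.$$

Suppose that $Z(U)$ is finite and that $Z(V)\ge\nu:=Z(U)+2d+1$. Then $H\not\equiv0$ has distinct positive zeros $T_1,\dots,T_\nu$. By (Z3), there is a nonzero real polynomial $Y$, of degree at most $Z(U)$, with $Y(-e^{2t})U(t)\ge0$ for all $t$. Put

$$K(T):=\frac{Y(T)Q(T)^2}{(T-T_1)\cdots(T-T_\nu)}.$$

The function $HK$ is holomorphic outside a compact segment of the negative axis, and is $O(T^{-2})$ at infinity. So its integral vanishes along a contour that surrounds this segment in the left half-plane. Both $K$ and $KP/Q$ are holomorphic in that half-plane. Cauchy's formula therefore gives

$$\int_{\mathbb R}K(-e^{2t})\,e^tU(t)\,dt=0.$$

The integrand has one sign, so $U=0$ almost everywhere. But then $H=P/Q\not\equiv0$ has fewer than $d$ zeros, a contradiction. □

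For $0\le\alpha<1$, define $\phi^{[\alpha]}$ by $\widehat{\phi^{[\alpha]}}(v):=\cosh(\pi\alpha v)\widehat\phi(v)$. For $\alpha<1/2$, shifting the contour in the Fourier integral of $\mu$ shows that

$$\phi^{[\alpha]}=\mu^{[\alpha]}*\phi_1,\qquad\mu^{[\alpha]}(x):=\operatorname{Re}\mu(x+i\pi\alpha). \tag{13}$$

Here $\mu^{[\alpha]}$ is a Schwartz function. By (4), every translate of its $q$-th derivative has the form $e^xP(e^{2x})/Q(e^{2x})$ of Lemma 5.1, with $d=2(q+1)$.

**Lemma 5.2** *For odd $m\in\mathbb N^+$, the function $\phi(mx)$ is a linear combination of at most $4m$ functions $\phi^{[\alpha]}(2^jx)$, with $j\ge0$ and $0\le\alpha<1/2$.*

*Proof* Let $\alpha_i:=|m-1-2i|/m$ for $0\le i<m$. We have

$$\frac{\sinh y}{\sinh(y/m)}=\sum_{i=0}^{m-1}\cosh(\alpha_iy),\qquad\cosh\alpha y+\cosh(1-\alpha)y=2\cosh\frac y2\,\cosh\frac{(2\alpha-1)y}2.$$

Put $y=\pi v$, multiply by $\widehat\phi(v)$, and invert the Fourier transform. This gives

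$$\phi(mx)=\frac1{m^2}\sum_{i=0}^{m-1}\phi^{[\alpha_i]}(x),\qquad\phi^{[\alpha]}(x)=4\phi^{[2\alpha-1]}(2x)-\phi^{[1-\alpha]}(x)\quad\big(\tfrac12<\alpha<1\big).$$

Apply the second identity repeatedly to any term whose parameter exceeds $1/2$. All the parameters lie in $m^{-1}\mathbb Z$, so none equals $1/2$. Each application produces one term of the required kind, and doubles $1-\alpha$ in the other term. Thus $\phi^{[\alpha_i]}$ yields at most $1+\log_2\frac1{1-\alpha_i}$ terms.

The numbers $1-\alpha_i$ lie in $\{1/m,\dots,m/m\}$, and each value occurs at most twice. The total is therefore at most $m+2\log_2(m^m/m!)<4m$. □

**Theorem 5.3** *Let $\sigma$ be the logistic or the hyperbolic tangent sigmoidal function, and let*

$$g(x)=c_0+\sum_{k=1}^nc_k\,\sigma(w_kx-\theta_k),\qquad w_k\in\mathbb F_M,\quad c_k,\theta_k\in\mathbb R.$$

*Then, for $r\in\mathbb N^+$, $0<p\le\infty$ and $1/\tau=r+1/p$,*

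$$\|g^{(r)}\|_\tau\le C(r,p)\,(Mn)^r\,\|g\|_p.$$

*Theorem 4.4 and Corollary 4.5 hold for best approximation by these NNs, with constants depending also on $M$.*

*Proof* It suffices to treat the logistic function. Since $\phi$ is even, Lemma 5.2 shows that $g^{(q+1)}$ is a combination of at most $4Mn$ functions $(\phi^{[\alpha]})^{(q)}(2^jx-\theta)$ with $\alpha<1/2$.

We repeat the proof of Theorem 2.3, allowing these extra terms in $F$. For each of them, we add the appropriate multiple of $(\mu^{[\alpha]})^{(q)}(2^jx-\theta)$ to the right-hand side of (3), at its level $j$. By (13) and the argument for (2), its contribution to $U_{J+1}$ converges to the desired term.

In the proof of Lemma 2.2, we keep these added functions unchanged, and apply Lemma 5.1 (dilated by $2^j$) in place of (1). Each added function then increases the bound on sign changes by at most $4(q+1)$. The contributions of the ordinary terms and of the exponentials are as before.

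Taking $q=r-1$ and $q=r$, we conclude that $g^{(r)}$ has index at most $16(r+1)Mn$. Theorem 3.3 and Lemma 4.1 now apply. Lemma 4.3 also applies, because $\mathbb F_M$ contains the powers of two. These are the only ingredients of (12), so the proofs of Theorem 4.4 and Corollary 4.5 are unchanged. □

Our last examples are three unbounded activations: the *softplus* $\log(1+e^x)$, the *SiLU* $x\sigma_\ell(x)$, and the *GELU* $x\Phi(x)$, where $\Phi$ is the standard normal distribution function.

**Theorem 5.4** *Let $\varrho$ be one of these three activations, and replace $\sigma$ by $\varrho$ in (I). Then (III) and Theorem 4.4 hold for $r\ge2$, and Corollary 4.5 holds as stated.*

*Proof* In each case $\varrho''$ is a combination of at most two functions $\phi^{(q)}(2^jx)$, with $q\le2$, where $\phi$ is the density of a member of $\mathcal P$.

For softplus, $\varrho''=\phi_\ell$. For GELU, $\varrho''=\Phi'-\Phi'''$. For SiLU, $\varrho''=\phi_\ell+(x\phi_\ell)'$, so that

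$$\widehat{\varrho''}(v)=\frac{\pi^2v^2\cosh\pi v}{\sinh^2\pi v}=2\,\widehat{\phi_\ell}(v/2)^2-\widehat{\phi_\ell}(v)^2.$$

That is, $\varrho''(x)=4\phi(2x)-\phi(x)$ with $\phi:=\phi_\ell*\phi_\ell$. This density generates a member of $\mathcal P$, whose mask is the convolution of (4) with itself.

By Theorem 2.3, for $r\ge2$ the $r$-th derivative of a NN with $n$ neurons has index at most $2(r+3)n$. This gives (III) and Lemma 4.1. Moreover, $\varrho(\cdot+1)-\varrho$ is a sigmoidal function with Schwartz derivative, so Lemma 4.3 applies at the cost of doubling the number of neurons. Hence (12) holds, and the remaining assertions follow as before. □

**Remark 5.5** Let $g$ be a logistic or hyperbolic tangent NN with $n$ neurons on $[0,1]^d$, all of whose weight entries lie in $\mathbb F_M$. Apply Theorem 5.3 on lines parallel to a coordinate axis, and then Hölder's inequality in the other variables. This gives $\|\partial_i^rg\|_{L^\tau}\le C(r,p)(Mn)^r\|g\|_{L^p}$ on the cube, with a constant independent of $d$. The characterization of approximation rates, however, is proved here only in one variable, and its direct part uses real thresholds rather than the integer thresholds of [1].
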